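\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A note on the complexity of the picker routing problem\\ on pattern-avoiding pick lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The Picker Routing Problem (PRP) asks for a shortest tour through $n$ picks in a warehouse, and is strongly NP-hard in conventional multi-block layouts. This note asks which arrangements of the picks cause the hardness. We record the occupied block--aisle pairs in a binary matrix, and consider any class of such matrices closed under removing rows, columns and ones. If the class includes all permutation matrices, the PRP remains strongly NP-hard on it. Otherwise it is solvable in time $n^{O(\log n)}$, for any number of blocks. Under the Exponential Time Hypothesis, this exponent is optimal for some fixed forbidden permutation, and the corresponding problem is neither polynomial nor NP-hard. The same results hold for the rectilinear traveling salesman problem.
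\end{abstract}

\section{Introduction}

In the Picker Routing Problem (PRP), a picker leaves a depot, collects a list of items in a warehouse, and returns, walking as little as possible. In a conventional warehouse, equally spaced cross aisles divide the parallel picking aisles into blocks. The problem is polynomial for any fixed number of blocks \citep{ratliff,roodbergen,pansart}. \citet{prunet} proved that it is strongly NP-hard when this number is part of the input, by placing the picks on the vertices of a grid graph.

These results classify warehouses. They say little about which \emph{pick lists} are difficult in a warehouse with many blocks. In this note, we ask whether hardness survives when a single arrangement of picks is forbidden. An arrangement is a permutation: it specifies the left-to-right and front-to-back orders of a few picks, and ignores the distances between them. Picks confined to $K$ blocks avoid every permutation of order $K+1$. Picks lying on a bounded number of blocks, aisles and monotone staircases also avoid a fixed permutation, although they may occupy every block and every aisle.

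We show that forbidding any fixed permutation makes the PRP with $n$ picks solvable in time $n^{O(\log n)}$, with a constant depending on the permutation. This gives a dichotomy for all classes of pick patterns closed under containment. One might expect the true complexity to be polynomial, as it is for a fixed number of blocks. We prove that, under the Exponential Time Hypothesis (ETH), there is a forbidden permutation for which the exponent $\log n$ is necessary.

Section~\ref{sec:definition} gives the definitions and Section~\ref{sec:literature} discusses earlier work. The dichotomy is proved in Section~\ref{sec:dichotomy} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:related} treats related problems, and Section~\ref{sec:conclusion} concludes.

\section{Problem definition}\label{sec:definition}

A warehouse has $A$ vertical aisles, at abscissas $0,D^{aisle},\dots,(A-1)D^{aisle}$, and $K+1$ horizontal cross aisles, at heights $0,D^{block},\dots,KD^{block}$. Both spacings are positive. Block $k$ consists of the heights in $[(k-1)D^{block},kD^{block})$. The pick list $\V$ is a set of $n$ points, each lying on an aisle and in a block. The depot is at the foot of an aisle; moving it away from the warehouse only adds a constant to the objective. The PRP asks for a shortest tour through the depot and $\V$ for the walking distance $d$. A detour is needed only between two points of the same block, and for points $p,q$ on aisles we have
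\begin{equation}\label{eq:metric}
\|p-q\|_1\le d(p,q)\le \|p-q\|_1+D^{block}.
\end{equation}
All data are rational, and upper bounds on running times omit a factor polynomial in the input length.

Our algorithm allows arbitrary spacings and arbitrary positions of the picks along the aisles. Our hardness results hold for every fixed \emph{geometry}, that is, for fixed integers $D^{aisle}$, $D^{block}$ and $0\le o<D^{block}$ such that each pick lies at height $o$ within its block.

The \emph{pattern} of $\V$ is the binary matrix with a row for each occupied block and a column for each occupied aisle, in their natural orders, and a one wherever there is a pick. The pattern of a finite subset of the plane is defined in the same way, with a row for each ordinate and a column for each abscissa. A matrix \emph{contains} every matrix obtained from it by deleting rows and columns and changing ones to zeros. It \emph{avoids} all others. We identify permutations with their matrices, and apply these terms to point sets through their patterns. A \emph{class} is a set $\mathcal{C}$ of matrices closed under containment, and PRP($\mathcal{C}$) is the PRP restricted to pick lists whose pattern is in $\mathcal{C}$.

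A \emph{$g$-grid} is a partition of the plane into $g\times g$ half-open cells by $g-1$ horizontal and $g-1$ vertical lines. We write $\gamma_g$ for a fixed permutation of order $g^2$ whose matrix, divided into $g^2$ submatrices of size $g\times g$, has a one in each of them. A point set containing $\gamma_g$ meets all cells of some $g$-grid.

\section{Previous complexity results}\label{sec:literature}

\paragraph{Complexity results for the PRP.}
\citet{ratliff} solved the case of one block and \citet{roodbergen} that of two. \citet{cambazard} solve the Rectilinear Traveling Salesman Problem (R-TSP) on $K$ horizontal lines in time $7^K$ times a polynomial, and \citet{pansart} carry this over to $K$ blocks. For unbounded $K$, NP-hardness was proved by \citet{celik} for irregular spacings and by \citet{prunet} for conventional layouts. The latter proof starts from the Hamiltonian cycle problem on connected grid graphs, which is NP-complete \citep{itai}. Since a warehouse is planar, the algorithm of \citet{klein} solves the PRP in time $2^{O(\sqrt n\log n)}$ when the layout and its integer distances have polynomial size. We know of no better previous bound for the PRP under an arbitrary forbidden permutation.

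\paragraph{Results on pattern-avoiding inputs.}
We rely on the following theorem of \citet{marcus}: \emph{for every permutation $\pi$ there is a constant $c_\pi$ such that every $g\times g$ binary matrix avoiding $\pi$ has at most $c_\pi g$ ones.} In particular, a planar set avoiding $\pi$ meets at most $c_\pi g$ cells of any $g$-grid. \citet{berendsohn} studied optimization on pattern-avoiding inputs, and showed that $n$ such points in the unit square admit a tour of length $O(\log n)$. Their result concerns the value of the optimum, whereas ours concern the time needed to compute it.

\paragraph{Complexity results for related TSP variants.}
The planar Euclidean TSP is solvable in time $2^{O(\sqrt n)}$, which is optimal under the ETH \citep{deberg}. The closest work to ours is that of \citet{sidiropoulos17}, who solve the Euclidean TSP on sets of fractal dimension one in time $n^{O(\log^2 n)}$. By the Marcus--Tardos theorem, this covers pattern-avoiding sets. We adapt their random separator. We also use the sparsity of long tour edges \citep{smith,deberg}, the standard device of balancing boundary vertices, and dynamic programming over a restricted family of subsets as in \citet{klein}. The warehouse needs an additional argument, because a short horizontal segment may cross arbitrarily many traversed aisles.

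The lower bounds of \citet{sidiropoulos18} require fractal dimension greater than one, and so do not apply to pattern-avoiding sets. Ours uses the ETH in the following form: \emph{3-SAT with $\nu$ clauses cannot be solved in time $2^{o(\nu)}$} \citep{ipz}.

\section{Complexity of the PRP on classes of pick patterns}\label{sec:dichotomy}

Our first result is the following dichotomy.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal{C}$ be a class.
\begin{enumerate}
\item[(i)] If every permutation belongs to $\mathcal{C}$, then PRP($\mathcal{C}$) is strongly NP-hard, for every fixed geometry.
\item[(ii)] Otherwise, PRP($\mathcal{C}$) is solvable in time $n^{O(\log n)}$, where the constant depends only on $\mathcal{C}$.
\end{enumerate}
\end{theorem}

We need three lemmas. The first transfers instances from the plane to the warehouse. The other two show that optimal tours have small cuts of a simple shape.

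\begin{lemma}\label{lem:embed}
Fix a geometry. Given a set $X$ of $n$ integer points and an integer $B$, one can compute in polynomial time an integer $B'$ and a PRP instance with $n$ picks and the same pattern as $X$, which has a tour of length at most $B'$ if and only if $X$ has a rectilinear tour of length at most $B$. The numbers $K$ and $A$ are polynomial in $n$ and the largest absolute coordinate of $X$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:embed}.}
Translate $X$ so that its least abscissa and least ordinate are zero, and let $g=(n+3)D^{aisle}D^{block}$. Place a pick at $(gx,gy+o)$ for each $(x,y)\in X$, and place the depot below a pick with $y=0$. If the rectilinear optimum is $\ell$, then by \eqref{eq:metric} the PRP optimum lies between $g\ell$ and $g\ell+(n+2)D^{block}<g(\ell+1)$. We take $B'=g(B+1)-1$.
\done

For the next two lemmas, we scale the warehouse so that $D^{block}=1$, count the depot as a member of $\V$, assume $n\ge3$, and fix an optimal tour $T$, viewed as a Hamiltonian cycle on $\V$. For an integer $\rho\ge1$, a \emph{$\rho$-cell} is a square $[i\rho,(i+1)\rho)\times[j\rho,(j+1)\rho)$ with $i,j\in\mathbb{Z}$. The \emph{span} of an edge $pq$ is $\|p-q\|_\infty$, and the edge is \emph{short} if its span is less than $3$. A \emph{prefix} is an initial segment of $\V$ sorted by abscissa and then by ordinate. An edge \emph{leaves} a set if it has exactly one end in it.

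\begin{lemma}\label{lem:edges}
(a) At most $8$ edges of $T$ of span at least $3\rho$ have an end in a given $\rho$-cell.
(b) Only $O(1)$ short edges of $T$ have an end in a given $1$-cell and leave a given prefix.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:edges}.}
(a) Orient $T$. Assign each edge $pp'$ of span at least $3\rho$ to one of four types, according to a coordinate in which $p'-p$ has absolute value at least $3\rho$, and the sign of that coordinate. Suppose that two edges $pp'$ and $qq'$ have the same type and that $p,q$ lie in the same $\rho$-cell. The vectors $v=p'-p$ and $v'=q'-q$ satisfy $\|v-v'\|_1\le\|v\|_1+\|v'\|_1-6\rho$. As $\|p-q\|_1<2\rho$, \eqref{eq:metric} gives
\[
d(p,q)+d(p',q')\le 2\|p-q\|_1+\|v-v'\|_1+2<d(p,p')+d(q,q').
\]
This is impossible for adjacent edges, and otherwise a 2-exchange shortens $T$. Hence the cell contains at most four tails of such edges and, symmetrically, at most four heads.

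(b) Replacing the edges of $T$ by shortest paths gives a shortest closed walk through $\V$. It uses no segment of the warehouse more than twice, since removing two of at least three copies preserves connectivity and even degrees. Let $p^*$ be the last point of the prefix. The path of an edge leaving the prefix uses either a cross-aisle segment adjacent to the aisle of $p^*$, or the aisle segment just above $p^*$. The path of a short edge has length less than $7$, so only $O(1)$ of these segments can be reached from the given cell.
\done

\begin{lemma}\label{lem:cut}
Suppose that $\V$ avoids a permutation $\pi$ of order $k$. For every $W\subseteq\V$ with $|W|\ge2$ there is a set $S$, the intersection of $\V$ with a union of at most $4k$ axis-parallel rectangles, such that $O_\pi(\log n)$ edges of $T$ leave $S$, and both $W\cap S$ and $W\setminus S$ have at most $0.99|W|$ points.
\end{lemma}

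\paragraph{Proof of Lemma~\ref{lem:cut}.}
All constants may depend on $\pi$. We first construct a substitute for a horizontal cut. Consider a strip of $3k$ consecutive blocks, possibly extending beyond the warehouse, and divide it into $k$ bands of height $3$. Scan the aisles from left to right, and mark an aisle as soon as every band has received a pick since the previous mark. With $k$ marks we would have $k$ consecutive groups of aisles, each with a pick in every band, and hence an occurrence of $\pi$. So there are at most $k-1$ marks. They split the horizontal axis into at most $k$ open intervals, over each of which some band is empty. The \emph{fence} of the strip is the function $f$ equal to the bottom height of such a band on each interval, and to the bottom height of the strip at the marks.

We claim that only $O(1)$ short edges have one end with $y<f(x)$ and the other with $y\ge f(x)$. Both ends of such an edge are within distance $3$ of the strip. They cannot lie over the same open interval, as an empty band would separate them. So a marked aisle lies weakly between them. The edge then leaves one of three prefixes: the one ending just before this aisle, the one ending on it just below the fence, or the one ending just after it. Its ends lie in the $O(k)$ $1$-cells near the crossing of the aisle and the strip. The claim follows from Lemma~\ref{lem:edges}(b).

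Let $s\ge6k$ be the least power of two for which some $s$-cell $Q=[x_0,x_0+s)\times[y_0,y_0+s)$ contains at least $|W|/100$ points of $W$. Let $Q^*$ be the union of $Q$ and its eight neighboring $s$-cells. Choose $u$ uniformly in $\{0,\dots,s/2-1\}$. Let $f^-$ and $f^+$ be the fences of the strips with bottom heights $y_0-u-3k$ and $y_0+s+u$, and set
\[
S_u=\{(x,y)\in\V:\ x_0-u\le x<x_0+s+u,\ \ f^-(x)\le y<f^+(x)\}.
\]
Then $Q\cap\V\subseteq S_u\subseteq Q^*$, and $S_u$ is described by at most $4k-3$ rectangles, possibly degenerate.

We bound the expected number of edges leaving $S_u$. Let $\rho\le s$ be a power of two. Different rows of $\rho$-cells consist of different blocks, so by the Marcus--Tardos theorem $O(s/\rho)$ of the $\rho$-cells in $Q^*$ are occupied. By Lemma~\ref{lem:edges}(a), there are $O(\min\{s/\rho,n\})$ edges with span in $[3\rho,6\rho)$ and an end in $Q^*$. Such an edge can leave $S_u$ only if one of its ends is within $6\rho$ of a vertical side of the region or of one of the two strips. This has probability $O(\rho/s)$. Summing over $\rho=1,2,4,\dots,s$ gives
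\[
\sum_\rho O\bigl(\min\{1,n\rho/s\}\bigr)=O(\log n).
\]
At most $72$ edges of span at least $6s$ have an end in $Q^*$. The fences separate $O(1)$ short edges. Finally, each of the $O(s)$ occupied $1$-cells of $Q^*$ is within distance $3$ of a vertical side with probability $O(1/s)$. By Lemma~\ref{lem:edges}(b), the vertical sides therefore separate $O(1)$ short edges in expectation. We fix $u$ such that $O(\log n)$ edges leave $S_u$.

If $s\ge12k$, each of the $36$ cells of side $s/2$ in $Q^*$ contains fewer than $|W|/100$ points of $W$, and $S=S_u$ is balanced as required. If $s<12k$, let $S$ be the intersection of $S_u$ with a prefix chosen so that $|S\cap W|=\lceil|W|/100\rceil$. This needs at most one more rectangle. As $Q^*$ now consists of $O(1)$ $1$-cells, Lemma~\ref{lem:edges} shows that only $O(1)$ additional edges leave $S$.
\done

\paragraph{Proof of Theorem~\ref{thm:dichotomy}.}
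(i) We perturb the reduction of \citet{prunet}. Take a connected grid graph with $n\ge3$ vertices $v_1,\dots,v_n\in\{0,\dots,n\}^2$, and let $X=\{5n^2v_i+(i,i):1\le i\le n\}$. The pattern of $X$ is a permutation. If the graph is Hamiltonian, $X$ has a rectilinear tour of length at most $5n^3+2n^2$. Otherwise every tour has length at least $5n^2(n+1)-2n^2$, which is larger. Lemma~\ref{lem:embed} completes the reduction, and all numbers are polynomial in $n$.

(ii) Some permutation is not in $\mathcal{C}$, so every member of $\mathcal{C}$ avoids it. After adding the depot, $\V$ avoids a fixed permutation $\pi$ made of two disjoint copies of it. Let $k$ be the order of $\pi$, and let $\beta=O(\log n)$ be the bound on the number of edges in Lemma~\ref{lem:cut}. For $U\subseteq\V$, let $\partial U$ be the set of points of $U$ incident with an edge of $T$ leaving $U$.

Starting from $\V$ at depth $0$, split each set $U$ with $|U|\ge2$ into $U\cap S$ and $U\setminus S$. Here $S$ is given by Lemma~\ref{lem:cut}, with $W=U$ at even depths and $W=\partial U$ at odd depths. In the latter case $|\partial U|\ge2$, since $T$ is a cycle and $U\ne\V$. Both parts are nonempty, and each gains at most $\beta$ boundary points. By induction, $|\partial U|\le200\beta$ at even depths and $|\partial U|\le201\beta$ at odd depths. Sizes shrink by a factor $0.99$ every two levels, so the depth is $O(\log n)$.

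A rectangle has $O(n^4)$ possible intersections with $\V$, so there are $n^{O(k)}$ candidates for each $S$. Every set in the decomposition thus belongs to the family $\mathcal{U}$ of intersections of $O(\log n)$ candidates or their complements. This family can be enumerated in time $n^{O(\log n)}$ without knowing $T$.

We run a dynamic program on states $(U,\mathcal{M})$, where $U\in\mathcal{U}$ and $\mathcal{M}$ is a set of at most $201\beta$ disjoint pairs of points of $U$. The two points of a pair may coincide. A state stores the shortest system found so far of disjoint paths covering $U$ with end pairs $\mathcal{M}$. Singletons are initialized with value zero. In order of increasing $|U|$, we try all pairs of states whose sets partition $U$, together with all sets of at most $\beta$ edges between the two parts. The end pairs and the added edges determine whether the union is a path system, with which end pairs, and whether it is a Hamiltonian cycle when $U=\V$.

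There are $n^{O(\log n)}$ states and transitions. Every stored solution is feasible. By induction on the decomposition, the state that $T$ induces on each of its sets $U$ receives a value no greater than the length of $T[U]$. The algorithm therefore finds an optimal tour.
\done

\section{A matching lower bound}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:dichotomy}(ii) cannot be improved in general.

\begin{theorem}\label{thm:lower}
There is a permutation $\pi_0$ with the following property. Assuming the ETH, for every fixed geometry, the PRP on pick lists avoiding $\pi_0$ cannot be solved in time $L^{o(\log L)}$, where $L=n+K+A$.
\end{theorem}

By Lemma~\ref{lem:embed} we may work in the rectilinear plane. We encode a system
\begin{equation}\label{eq:system}
\sum_{j=1}^N a_{ij}z_j\le b_i\quad(1\le i\le t),\qquad z\in\{0,1\}^N,
\end{equation}
with integer coefficients of either sign and $t\ge2$ even. Let $m\ge1$ be an integer with $|b_i|+\sum_j|a_{ij}|\le m$ for all $i$.

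Lemma~\ref{lem:cut} gives cuts with only $O(\log n)$ tour edges, so we make each edge carry about $\log n$ bits in its exact position. The tour will run through $t$ diagonal lanes, one per inequality, and its lateral displacement in a lane will record a partial sum. The lanes double in width, as in a Whitney decomposition of a half-plane, which allows the construction to avoid a fixed pattern. We describe a skeleton, replace most of its nodes by small point sets called mirrors, and then prove the theorem from four lemmas.

\paragraph{The skeleton.}
We use the coordinates $\sigma=x+y$ and $\varphi=y-x$, in which the rectilinear distance is the maximum of the two coordinate differences. Let
\[
\lambda_i=2^{t+i},\qquad h_i=2\lambda_i+i,\qquad q_i=8\lambda_t/\lambda_i-1\qquad(0\le i\le t),\qquad \Delta=8\lambda_t+1 .
\]
Then $h_i-h_{i-1}=\lambda_i+1$, $(q_i+1)\lambda_i=\Delta-1$, and $\Delta=2^{2t+3}+1$ is divisible by $3$. A \emph{node} $v$ is a closed square in the coordinates $(\sigma,\varphi)$, with center $c_v$ and half-side $r_v$. The nodes are listed in Table~\ref{tab:nodes}.

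\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Node & Range of $\sigma$ & Range of $\varphi$ & $r_v$\\
\midrule
$Z_{ij}$ & $2j\Delta+[-2,2]$ & $2h_i+[-2,2]$ & $2$\\
$P_{ijq}$ & $2j\Delta+2q\lambda_i+[2,2\lambda_i]$ & $[2h_{i-1}+2,\,2h_i-2]$ & $\lambda_i-1$\\
$C_{ijq}$ & $2j\Delta+2(q+1)\lambda_i+[0,2]$ & $2h_{i-1}+[0,2]$ & $1$\\
$F_q$ & $\frac{2\Delta}{3}[q,q+1]$ & $2h_0-2+[-\frac{2\Delta}{3},0]$ & $\Delta/3$\\[2pt]
$F'_q$ & $\frac{2\Delta}{3}[q,q+1]$ & $2h_t+2+[0,\frac{2\Delta}{3}]$ & $\Delta/3$\\[2pt]
$E$ & $\frac{2\Delta}{3}(3N+4)+[0,2r_E]$ & $[2h_0-2,\,2h_t+2]$ & $h_t-h_0+2$\\
\bottomrule
\end{tabular}
\caption{The nodes. For $Z_{ij}$ we take $0\le i\le t$ and $0\le j\le N+1$, with $i$ even if $j=0$ and $i$ odd if $j=N+1$. For $P_{ijq}$ and $C_{ijq}$ we take $1\le i\le t$ and $0\le j\le N$, with $0\le q\le q_i$ and $0\le q<q_i$ respectively. For $F_q$ and $F'_q$ we take $0\le q\le3N+3$.}
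\label{tab:nodes}
\end{table}

All centers have integer $(x,y)$-coordinates. In particular,
\begin{equation}\label{eq:centers}
\begin{gathered}
c_{Z_{ij}}=(j\Delta-h_i,\ j\Delta+h_i),\qquad
c_{P_{ijq}}=(j\Delta+q\lambda_i-h_{i-1},\ j\Delta+q\lambda_i+h_i),\\
c_{C_{ijq}}=c_{P_{ijq}}+(\lambda_i,0).
\end{gathered}
\end{equation}
Write $P^-_{ij}=P_{i,j-1,q_i}$ and $P^+_{ij}=P_{ij0}$. The ranges in the table show that the squares have disjoint interiors, and that their contacts are exactly the following, whenever the nodes exist:
\begin{itemize}
\item $C_{ijq}$ touches $P_{ijq}$ and $P_{i,j,q+1}$;
\item $Z_{ij}$ touches $P^\pm_{ij}$ and $P^\pm_{i+1,j}$;
\item $Z_{0j}$ touches $F_{3j-1}$ and $F_{3j}$, and $Z_{tj}$ touches $F'_{3j-1}$ and $F'_{3j}$;
\item consecutive nodes of the sequence $F_0,\dots,F_{3N+3},E,F'_{3N+3},\dots,F'_0$ touch.
\end{itemize}
For distinct nodes we have $\|c_u-c_v\|_1\ge r_u+r_v$, with equality exactly at contacts. Hence every closed walk through all centers has length at least $R=2\sum_v r_v$, with equality exactly for the Hamiltonian cycles of the contact graph. This is the control-zone bound of \citet{junger}.

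For $z\in\{0,1\}^N$, \emph{lane $i$} is the path from $P^+_{i0}$ to $P^-_{i,N+1}$ defined as follows. For each $j$ it follows $P_{ij0},C_{ij0},P_{ij1},\dots,P_{ijq_i}$. For $1\le j\le N$, it passes from $P^-_{ij}$ to $P^+_{ij}$ through $Z_{ij}$ if $z_j=0$, and through $Z_{i-1,j}$ if $z_j=1$. The lower border is the path $F_0,\dots,F_{3N+3}$, with $Z_{0j}$ inserted between $F_{3j-1}$ and $F_{3j}$ when $z_j=0$. The upper border is defined likewise on the nodes $F'_q$, with $Z_{tj}$ inserted when $z_j=1$. The nodes $Z_{i0}$ and $Z_{i,N+1}$ join these $t+2$ paths at alternate ends, and $E$ closes the result into a Hamiltonian cycle $\mathcal{H}(z)$.

\begin{lemma}\label{lem:skeleton}
Every Hamiltonian cycle of the contact graph equals $\mathcal{H}(z)$ for some $z$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:skeleton}.}
All edges at nodes of degree two are forced. These nodes include the $C_{ijq}$, the $F_{3j+1}$ and $F'_{3j+1}$, the $Z_{i0}$ and $Z_{i,N+1}$, and $F_{3N+3},F'_{3N+3},E$. After selecting their edges, it remains, for each $1\le j\le N$, to give two edges to each $Z_{ij}$ and one edge to each of $P^\pm_{ij},F_{3j-1},F_{3j},F'_{3j-1},F'_{3j}$.

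Either $F_{3j-1}$ and $F_{3j}$ are both joined to $Z_{0j}$, or they are joined to each other. In the first case, both $P^\pm_{1j}$ must take $Z_{1j}$, and by induction both $P^\pm_{ij}$ take $Z_{ij}$. This is the choice $z_j=0$. In the second case, $Z_{0j}$ must take both $P^\pm_{1j}$, and by induction $Z_{i-1,j}$ takes both $P^\pm_{ij}$. This is the choice $z_j=1$. In each case the edges on the upper border are determined.
\done

\paragraph{The mirrors.}
Call \emph{mirror nodes} all nodes of types $Z$, $P$ and $C$, except the end nodes $Z_{i0}$, $Z_{i,N+1}$, $P^+_{i0}$ and $P^-_{i,N+1}$. Let $\mu$ be their number, and set
\[
w=17\mu m,\qquad \theta=17\mu w,\qquad s=w^2=\theta m,\qquad \Lambda=30sR .
\]
Define the shifts $\alpha_v=\theta a_{ij}$ for $v=P^-_{ij}$ with $1\le j\le N$, $\alpha_v=\theta b_i$ for $v=C_{i00}$, and $\alpha_v=0$ for all other nodes. For a mirror node $v$ let, in $(x,y)$-coordinates,
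\[
M_v=\Lambda c_v+\bigl\{(u,\,u+\alpha_v),\ (u-w,\,u+\alpha_v+w)\ :\ u\in\mathbb{Z},\ |u|\le s\bigr\}.
\]
This \emph{mirror} consists of two diagonal rows. We call the first its \emph{front}, and call $u$ the \emph{index} of a point. For every other node let $M_v=\{\Lambda c_v\}$. Each $M_v$ lies within distance $5s$ of $\Lambda c_v$. The instance is
\[
X=\bigcup_v M_v,\qquad B=\Lambda R+\mu(8s+4w).
\]
A closed walk along both rows of a mirror has length $8s+4w$. The next lemma shows that entering and leaving at different indices costs the distance between these indices in addition, up to a small error.

\begin{lemma}\label{lem:mirror}
A Hamiltonian path on a mirror whose ends have indices $u$ and $u'$ has length at least $8s+2|u-u'|-24w$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:mirror}.}
There are $2s$ gaps between consecutive indices. Comparing values of $\sigma$, an edge has length at least twice the number of gaps it crosses. Every gap is crossed, and the number of crossings is odd exactly for the gaps between $u$ and $u'$. If $\kappa$ gaps are crossed exactly once, the length is therefore at least $8s+2|u-u'|-4\kappa$. This suffices when $\kappa\le6w$.

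These $\kappa$ gaps also split the indices into $\kappa+1$ intervals, each visited by a contiguous subpath. Each subpath contains an edge between the two rows, which has length at least $2w$, by comparing values of $\varphi$. When $\kappa>6w$, the length thus exceeds $12w^2=12s\ge8s+2|u-u'|$.
\done

\begin{lemma}\label{lem:correct}
The set $X$ has a rectilinear tour of length at most $B$ if and only if \eqref{eq:system} has a solution.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:correct}.}
A \emph{$z$-polygon} selects a point $\Lambda c_v+(\xi_v,\eta_v)$ in each $M_v$, on the front if $M_v$ is a mirror, and joins these points in the order of $\mathcal{H}(z)$. Thus $\eta_v-\xi_v=\alpha_v$. We first compute its length.

An edge $uv$ outside the lanes has length $\Lambda(r_u+r_v)$. This is clear if neither end is a mirror. Otherwise the edge joins a node $F_q$ or $F'_q$ to a node of type $Z$, which has shift zero. Its difference in $\varphi$ is then exactly $\Lambda(\Delta/3+2)$, and its difference in $\sigma$ is at most $\Lambda\Delta/3+2s$, which is smaller.

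By \eqref{eq:centers}, each step $u\to v$ of a lane moves the center east or north by $r_u+r_v$. Define its \emph{drop} $\delta_{uv}$ as $\eta_u-\eta_v$ for an eastward step and $\xi_u-\xi_v$ for a northward step. The corresponding polygon edge has length
\[
\Lambda(r_u+r_v)+(\xi_v+\eta_v)-(\xi_u+\eta_u)+2\max\{0,\delta_{uv}\}.
\]
Both ends of a lane have $\xi=\eta=0$, so the polygon has length
\begin{equation}\label{eq:polygon}
\Lambda R+2\sum_{\text{lane steps }uv}\max\{0,\delta_{uv}\}.
\end{equation}
In the sum of the drops along lane $i$, a node contributes zero if it has shift zero or is passed without turning. The node $C_{i00}$ is entered eastward and left northward, so it contributes $\xi-\eta=-\theta b_i$. For $1\le j\le N$, the node $P^-_{ij}$ is entered northward, and is left eastward exactly when $z_j=1$, so it contributes $\theta a_{ij}z_j$. Hence
\begin{equation}\label{eq:drops}
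\sum_{uv\text{ in lane }i}\delta_{uv}=\theta\Bigl(\sum_j a_{ij}z_j-b_i\Bigr).
\end{equation}

Suppose that $z$ solves \eqref{eq:system}. Along each lane, select the points successively so that all drops but the last are zero. Each index required is $\theta$ times a partial sum of $-b_i+\sum_ja_{ij}z_j$, so it lies in $[-s,s]$. Select the points of the remaining mirrors arbitrarily on their fronts. By \eqref{eq:drops} the last drop of each lane is nonpositive, and the polygon has length $\Lambda R$. Adding a closed walk around each mirror and shortcutting gives a tour of length at most $B$.

Conversely, take a tour of length at most $B$. An edge from $M_u$ to $M_v$, with $u\ne v$, has length at least $\Lambda\|c_u-c_v\|_1-10s\ge(\Lambda-10s)\|c_u-c_v\|_1$. Since $\mu\le R/2$,
\[
B\le\Lambda R+6sR<(\Lambda-10s)(R+1).
\]
The closed walk induced on the centers has integer length, which is therefore at most $R$. By Lemma~\ref{lem:skeleton}, it is some $\mathcal{H}(z)$. In particular, each mirror is visited by a single subpath, say from $p$ of index $u$ to $p'$ of index $u'$. Replace this subpath by the walk from $p$ to $p'$ through the front point of index $u$, which has length at most $2|u-u'|+4w$. By Lemma~\ref{lem:mirror}, this saves at least $8s-28w$. After shortcutting, we obtain a $z$-polygon of length at most $\Lambda R+32\mu w<\Lambda R+2\theta$. By \eqref{eq:polygon} and \eqref{eq:drops}, each integer $\sum_ja_{ij}z_j-b_i$ is less than $1$. So $z$ solves \eqref{eq:system}.
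\done

\begin{lemma}\label{lem:avoid}
The set $X$ avoids a permutation $\pi_0$ that does not depend on the system \eqref{eq:system}.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:avoid}.}
All constants in this proof are absolute, and horizontal and vertical refer to $(x,y)$. Let $Y$ be the set of centers of the nodes of types $Z$, $P$ and $C$, and call the index $i$ of such a node its \emph{level}. A point of level $i$ satisfies $\lambda_0\le\varphi\le6\lambda_i$. Within each type, $\varphi$ depends only on the level and grows by at least $2$ per level. By \eqref{eq:centers},
\begin{equation}\label{eq:mod}
y-j\Delta-i\equiv0\quad\text{and}\quad x-j\Delta+i-\varepsilon\equiv0\pmod{\lambda_i},
\end{equation}
where $\varepsilon=0$ for type $Z$ and $\varepsilon=1$ otherwise.

\smallskip\noindent\emph{Step 1. For $r\ge\lambda_0$, the points of $Y$ with $\varphi\ge r/2$ in a horizontal or vertical strip of width $r$ are covered by $O(1)$ strictly decreasing chains.}
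Assume that there are such points, and let $\rho$ be the least $\lambda_i$ among their levels. Then $r\le12\rho<2\Delta$. Since $|x-j\Delta|$ and $|y-j\Delta|$ are at most $2\Delta$, only $O(1)$ values of $j$ occur. Fix $j$ and the type. In a horizontal strip, $y-j\Delta-i$ is a multiple of $\rho$ by \eqref{eq:mod}. It lies in an interval of length $r+t\le24\rho$, so it takes $O(1)$ values. For each value there is at most one point per level. Along these points $y$ increases by one per level, so $x=y-\varphi$ strictly decreases. In a vertical strip we fix $x-j\Delta+i-\varepsilon$ instead. Then $x$ decreases by one per level and $y=x+\varphi$ strictly increases.

Taking $r=\lambda_0$ shows that each horizontal or vertical line contains $O(1)$ points of $Y$.

\smallskip\noindent\emph{Step 2. The set $Y$ meets $O(g)$ cells of every $g$-grid.}
Suppose that $Y$ meets all cells of a $(2g+2)$-grid. Number its columns from the left and its rows from the bottom. Take points of $Y$ as follows: $p_0$ in column $2g+2$ and row $1$, and $p_1$ in column $g+1$ and row $g+2$. Write $p_1-p_0=(-e_x,e_y)$ with $e_x,e_y>0$, and let $r=\varphi(p_1)=\varphi(p_0)+e_x+e_y$.

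If $e_x\ge e_y$, consider the $g^2$ cells in columns $1,\dots,g$ and rows $2,\dots,g+1$. They lie in a horizontal strip of width $r$, and their points satisfy $\varphi\ge\varphi(p_0)+e_x\ge r/2$. If $e_y>e_x$, the same holds for a vertical strip, with columns $g+2,\dots,2g+1$ and rows $g+3,\dots,2g+2$. A monotone chain meets fewer than $2g$ of these cells, so Step 1 gives $g^2=O(g)$. Thus $g$ is bounded, and $Y$ avoids $\gamma_{g_0}$ for an absolute constant $g_0$. The Marcus--Tardos theorem gives the assertion.

\smallskip\noindent\emph{Step 3. The set $X$ meets $O(g)$ cells of every $g$-grid.}
For a mirror node $v$, let $e_v$ be the number of grid lines meeting the axis-parallel square of half-side $5s$ centered at $\Lambda c_v$. Since $\Lambda>10s$, the centers of the squares met by one line share a coordinate. So $\sum_ve_v=O(g)$ by Step 1. A mirror consists of two increasing chains, so if $e_v\ge1$ it meets at most $2(1+e_v)\le4e_v$ cells. If $e_v=0$, it lies in the cell of $\Lambda c_v$, and $\Lambda Y$ meets $O(g)$ cells by Step 2. The remaining points of $X$ are members of $\Lambda Y$, two increasing chains given by the $F_q$ and $F'_q$, and the point given by $E$.

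\smallskip
It follows that $X$ avoids $\pi_0=\gamma_{g_1}$ for a sufficiently large absolute constant $g_1$.
\done

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Take a 3-SAT formula with $\nu$ clauses, and write each literal as $z_j$ or $1-z_j$. A clause with literals $\ell_1,\ell_2,\ell_3$ is satisfied exactly when two new binary variables $z',z''$ can be chosen so that
\[
e:=\ell_1+\ell_2+\ell_3+z'+z''-3=0 .
\]
We always have $|e|\le3$. Divide these equations into $g=\lceil\sqrt\nu\,\rceil$ groups of at most $g$ each. As in the classical reduction to Subset Sum, the equations $e_0=e_1=\dots=0$ of one group are equivalent to $\sum_k4^ke_k=0$, which we write as two inequalities. This gives a system \eqref{eq:system} with $t=2g$, $N\le5\nu$ and $m=2^{O(g)}$.

The number of nodes and the values $R$, $w$, $s$ and $\Lambda$ are polynomial in $2^tNm$. Hence $|X|$, the coordinates of $X$ and the construction time are all $2^{O(\sqrt\nu)}$. Lemmas~\ref{lem:embed}, \ref{lem:correct} and~\ref{lem:avoid} give an equivalent PRP instance that avoids $\pi_0$ and has $L=2^{O(\sqrt\nu)}$. An algorithm with running time $L^{o(\log L)}$ would decide the formula in time $2^{o(\nu)}$.
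\done

Theorem~\ref{thm:lower} remains valid for every forbidden permutation that contains $\pi_0$. The proportion of permutations of order $k$ that do so tends to one as $k$ grows. Moreover, an NP-hard problem with a quasi-polynomial algorithm would refute the ETH. Under this hypothesis, the PRP with any one of these permutations forbidden is thus neither polynomial nor NP-hard.

\section{Complexity results for related problems}\label{sec:related}

\paragraph{The rectilinear TSP.}
Lemma~\ref{lem:embed} transfers the algorithm to the plane, since Theorem~\ref{thm:dichotomy}(ii) allows $K$ and $A$ to be given in binary. Both hardness constructions were carried out in the plane.

\begin{corollary}
The R-TSP on point sets with pattern in a class $\mathcal{C}$ is strongly NP-hard if $\mathcal{C}$ includes all permutations, and is solvable in time $n^{O(\log n)}$ otherwise. Assuming the ETH, it has no $n^{o(\log n)}$ algorithm on sets avoiding $\pi_0$.
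\end{corollary}

By the Marcus--Tardos theorem, the lower bound holds in particular on sets of fractal dimension at most one, in the sense of \citet{sidiropoulos17}.

\paragraph{The order batching problem.}
Here orders must be grouped into batches, each collected in one tour, so as to minimize the total length. With at most two orders per batch, the problem reduces to weighted matching once the tour lengths of all single orders and pairs are known \citep{gademann}. It is nevertheless strongly NP-hard in multi-block warehouses \citep{prunet}. If two orders avoid $\pi$, their union meets at most $2c_\pi g$ cells of any $g$-grid whose horizontal lines are cross aisles. It thus avoids $\gamma_g$ for $g>2c_\pi$, and Theorem~\ref{thm:dichotomy} supplies all the required lengths.

\begin{corollary}
If each order avoids a fixed permutation, order batching with at most two orders per batch is solvable in time $n^{O(\log n)}$, where $n$ is the total number of picks.
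\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Unless every problem in NP has a quasi-polynomial algorithm, a class of pick patterns makes the PRP NP-hard exactly when it includes all permutations. Every other class admits an $n^{O(\log n)}$ algorithm, and under the ETH this is optimal for almost every single forbidden permutation. The constants are large, so the algorithm is of theoretical interest only. Two questions remain open here: which small forbidden permutations make the problem polynomial, and whether the lower bound also holds for Euclidean distances.

\end{document}
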